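# Asymptotically Sharp Thresholds and Rates of Multistep Iterative Algorithms for Strongly Monotone Quasi Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the convergence theorem for Noor's three-step algorithms can be improved. We consider quasi variational inclusions with a single-valued, strongly monotone, Lipschitz operator of condition number $\kappa$. The resolvent, at the constant parameter used by the algorithm, is $\nu$-Lipschitz in the unknown. Noor's theorem allows $\nu$ up to about $1/(2\kappa^2)$. For $\kappa\to\infty$ and $m=o(\kappa^{2/3})$, we prove that the optimally tuned $m$-step algorithm converges on the whole class up to $\nu\sim(m+1)/(2\kappa^2)$ and no further. For $\nu=0$, its best worst-case convergence factor is then $1-(1+o(1))(m+1)^2/(8\kappa^2)$. If relative errors of size $\kappa^{-3}$ must be tolerated, the best threshold over all $m$ is $\kappa^{-4/3+o(1)}$.

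*Key Words:* variational inclusions; resolvent equations; multistep algorithms; convergence thresholds; lower bounds.

## 1. INTRODUCTION

Noor [8] proposed three-step algorithms for multivalued quasi variational inclusions, based on a fixed-point formulation and on the resolvent equations. In the single-valued case, his convergence condition is at best
$$\nu<1-\sqrt{1-\kappa^{-2}}\sim\frac1{2\kappa^2}.$$
Here $\kappa$ is the condition number of the operator, and $\nu$ measures how the resolvent depends on the unknown. This is also the condition of Noor and Oettli [9] for quasi variational inequalities. It makes the one-step map a contraction, so it shows no benefit from the two extra steps. Indeed, for contractive maps the one-step and multistep schemes are known to be equivalent under standard conditions on the weights [11]. For quasi variational inequalities, Nesterov and Scrimali [7] reached $\nu<1/\kappa$ by a different method, and Wachsmuth [14] showed that this bound is sharp for unique solvability. These results do not say where the three-step algorithms themselves stop converging.

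Extra steps are known to help in other settings. Chidume and Mutangadura [3] separated the Mann and Ishikawa iterations for Lipschitz pseudocontractions. The stabilizing effect of the Lookahead method [15] was studied by Ha and Kim [5] and by Pethick, Xie, and Cevher [10]. Fan, Li, and Chen [4] used several extragradient steps to relax the weak Minty condition. Our choice of weights, an anchored inner loop followed by a relaxation, is of the kind used in [10]. Our examples represent monotone operators by complex numbers, a standard device developed systematically in [12].

In this paper, we prove asymptotically matching upper and lower bounds for the $m$-step versions of both of Noor's schemes. We assume a single-valued operator, a constant resolvent parameter, and $m=o(\kappa^{2/3})$. For $m\le3$, the leading terms as $\kappa\to\infty$ are as follows.

| | Threshold for $\nu$ | Best factor per iteration, $\nu=0$ |
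|---|---|---|
| Estimate in [8] | $1/(2\kappa^2)$ | $1-1/(2\kappa^2)$ |
| One step (Mann) | $1/\kappa^2$ | $1-1/(2\kappa^2)$ |
| Two steps (Ishikawa) | $3/(2\kappa^2)$ | $1-9/(8\kappa^2)$ |
| Three steps (Noor) | $2/\kappa^2$ | $1-2/\kappa^2$ |

Thus both the range and the rate in [8] improve asymptotically by a factor of exactly four. Per evaluation of the resolvent, the optimal speeds of the three schemes at $\nu=0$ are in the ratio $1:9/8:4/3$. The lower bounds hold for all weights, including weights that vary with the iteration. We also show that the gain saturates when relative errors of size $\kappa^{-3}$ are allowed. Enough steps reach $\nu$ of order $\kappa^{-4/3}$, but no number of steps goes beyond order $\kappa^{-4/3}(\log\kappa)^{1/3}$. To our knowledge, the thresholds and rates for $m\ge2$ and the saturation are new.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. Let $F:H\to H$, and let $A(\cdot,u):H\to2^H$ be maximal monotone for each $u\in H$. We seek $u\in H$ such that
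$$0\in F(u)+A(u,u).\tag{2.1}$$
This is the problem of [8] with $N(w,y)=F(w)$ and $T=g=I$. Our lower bounds therefore apply to the larger class considered there. Our convergence theorems do not cover a multivalued $F$.

*Special Cases*

(I) If $A$ does not depend on its second argument, (2.1) asks for a zero of the sum of two monotone operators; see [2, 13].

(II) If $A(\cdot,u)$ is the normal cone of a closed convex set $K(u)$, then (2.1) is a quasi variational inequality; see [7, 9, 14].

DEFINITION 2.1. The operator $F$ is *strongly monotone* with constant $\alpha>0$ and *Lipschitz continuous* with constant $\beta\ge\alpha$ if, for all $x,y\in H$,
$$\langle Fx-Fy,x-y\rangle\ge\alpha\|x-y\|^2,\qquad\|Fx-Fy\|\le\beta\|x-y\|.$$

DEFINITION 2.2 [1]. For $\rho>0$, the *resolvent* of $A(\cdot,u)$ is $J_{A(u)}=(I+\rho A(\cdot,u))^{-1}$. Each such resolvent $J$ is defined on all of $H$, is nonexpansive, and satisfies
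$$\langle Jx-Jy,\;x-y-(Jx-Jy)\rangle\ge0.\tag{2.2}$$

*Assumption* 2.1 [8]. For the chosen $\rho$ and a constant $0\le\nu<1$,
$$\|J_{A(u)}w-J_{A(v)}w\|\le\nu\|u-v\|\qquad\text{for all }u,v,w\in H.$$

Fix $\alpha$ and $\beta$. We denote by $\mathcal P(\rho,\nu)$ the class of problems (2.1), in all Hilbert spaces, that satisfy Definition 2.1 and Assumption 2.1. Put
$$\kappa=\beta/\alpha,\qquad\phi=\arcsin(1/\kappa),\qquad a=\rho\alpha,\qquad r=\rho\beta,\qquad Z=I-\rho F.$$
The map $Z$ is Lipschitz continuous with constant $\sqrt{1-2a+r^2}$. For (2.1), the hypotheses of [8, Theorem 3.1] reduce to
$$\nu+\sqrt{1-2a+r^2}<1.\tag{2.3}$$

*Remark* 2.1. The inclusion $0\in F(u)+A(g(u),u)$ also has the form (2.1), with $\tilde A(x,u)=A(x-u+g(u),u)$. Its resolvent is $J_{\tilde A(u)}w=w-(I-J_{A(u)})(w-u+g(u))$. Since $I-J_{A(u)}$ is nonexpansive, Assumption 2.1 holds with constant $\nu+\operatorname{Lip}(I-g)$, provided this number is less than $1$.

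We shall use the elementary inequality
$$\|x+y\|^2\ge(1-\theta)\|x\|^2-\theta^{-1}\|y\|^2,\qquad0<\theta<1.\tag{2.4}$$
All constants implied by $O(\cdot)$ are absolute.

## 3. MAIN RESULTS

By Assumption 2.1, the equation $u=J_{A(u)}z$ has a unique solution $u=U(z)$, and $U$ is Lipschitz continuous with constant $1/(1-\nu)$. The fixed-point formulation and the resolvent equations lead, respectively, to the maps
$$S_1(u)=J_{A(u)}Zu,\qquad S_2(z)=ZU(z).$$
The fixed points of $S_1$ are the solutions $u^*$ of (2.1). Those of $S_2$ are the points $Zu^*$, and $U(Zu^*)=u^*$. Throughout, $S$ denotes either one of these maps.

The first lemma adapts the contraction argument of [7].

LEMMA 3.1. *If $\nu(1+r)<a$, then every problem in $\mathcal P(\rho,\nu)$ has exactly one solution.*

*Proof.* The sum of a maximal monotone operator and a Lipschitz, strongly monotone map on $H$ has exactly one zero [1]. Let $\Phi(w)$ be the zero of $F+A(\cdot,w)$. For $x=\Phi(w)$ and $x'=\Phi(w')$, put
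$$d=x-x',\qquad f=\rho(Fx-Fx'),\qquad\Delta=J_{A(w)}Zx'-J_{A(w')}Zx'.$$
Then $d-\Delta=J_{A(w)}Zx-J_{A(w)}Zx'$, so (2.2) gives $\langle d-\Delta,\Delta-f\rangle\ge0$. Hence
$$a\|d\|^2\le\langle f,d\rangle\le\langle\Delta,d+f\rangle\le\nu(1+r)\|w-w'\|\,\|d\|.$$
Thus $\Phi$ is a contraction. Its fixed points are the solutions of (2.1). ∎

In particular, any $\nu<1/\kappa$ gives unique solvability when $\rho$ is large.

ALGORITHM 3.1. Let $m\ge1$, weights $b_{n,j}\in[0,1]$, a tolerance $\varepsilon\ge0$, and $x_0\in H$ be given. From $x_n$, compute
$$v_0=x_n,\qquad v_j=(1-b_{n,j})x_n+b_{n,j}(Sv_{j-1}+e_j)\quad(1\le j\le m),\qquad x_{n+1}=v_m.$$
The errors $e_j$ may depend on $n$ and must be *admissible*, that is,
$$\|e_j\|\le\varepsilon\|v_{j-1}-Sv_{j-1}\|.$$
The algorithm is *exact* if all errors vanish.

For $m=3$, the exact algorithm is Algorithm 3.1 of [8] when $S=S_1$, and Algorithm 3.4 of [8] when $S=S_2$. (In the latter, one letter denotes both an intermediate point and its image under $U$; we read these as distinct.) The errors enter as in Algorithm 3.3 of [8]. The cases $m=1$ and $m=2$ are the Mann and Ishikawa [6] schemes.

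We begin with the convergence analysis.

LEMMA 3.2. *Let $0<\theta<1/11$ and $r^2+a\le\theta^2$. Put*
$$\nu'=\frac{\nu+3\varepsilon}{1-6\theta},\qquad\delta=(1-4\theta)a-\nu',$$
*and suppose that $\delta\ge0$. For each problem in $\mathcal P(\rho,\nu)$, the map $S$ has a unique fixed point $x^*$, and there is an $r$-Lipschitz map $f:H\to H$ with $f(x^*)=0$ such that*
$$\langle p,\;v-x^*+f(v)\rangle\ge(1-2\theta)\|p\|^2+\delta\|v-x^*\|^2\tag{3.1}$$
*whenever $p=v-Sv-e$ and $\|e\|\le\varepsilon\|v-Sv\|$.*

*Proof.* We have $r\le\theta$ and $\nu\le\nu'\le(1-4\theta)a$. Lemma 3.1 therefore gives a unique solution $u^*$, and hence a unique $x^*$. Let $J=J_{A(u^*)}$, and define
$$\begin{aligned}S^0&=JZ,&f(v)&=\rho(Fv-Fu^*)&&\text{if }S=S_1,\\S^0&=ZJ,&f(v)&=\rho(FJv-Fu^*)&&\text{if }S=S_2.\end{aligned}$$
Write $y=v-x^*$, $p^0=v-S^0v$, and $f=f(v)$.

If $S=S_1$, then (2.2) gives $\langle y-p^0,p^0-f\rangle\ge0$, whence
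$$\langle p^0,y+f\rangle\ge\|p^0\|^2+a\|y\|^2.$$
If $S=S_2$, put $z=Jv-u^*=y+f-p^0$. Then (2.2) gives $\langle z,p^0-f\rangle\ge0$, whence
$$\langle p^0,y+f\rangle\ge\|p^0\|^2+a\|z\|^2.$$
Moreover, $(1+r^2)\|z\|^2\ge\|z-f\|^2=\|y-p^0\|^2$. Using (2.4) and $a,r^2\le\theta^2$, we obtain in both cases
$$\langle p^0,y+f\rangle\ge(1-\theta)\|p^0\|^2+(1-2\theta)a\|y\|^2.\tag{3.2}$$

Assumption 2.1 gives $\|S_1v-JZv\|\le\nu\|y\|$ in the first case, and $\|Uv-Jv\|\le\nu\|y\|/(1-\nu)$ in the second. Since $Z$ is $(1+\theta)$-Lipschitz and $\nu\le\theta^2$, in both cases
$$\|Sv-S^0v\|\le\frac{\nu}{1-\theta}\|y\|,\qquad\|v-Sv\|\le3\|y\|.$$
Thus $\|p^0-p\|\le\nu'\|y\|\le a\|y\|$. It follows that
$$\|p^0\|^2\ge(1-\theta)\|p\|^2-\theta a\|y\|^2,\qquad\langle p^0-p,y+f\rangle\le(\nu'+\theta a)\|y\|^2.$$
Substitution in (3.2) gives (3.1). ∎

THEOREM 3.1. *Let $0<\theta<1/11$, $r^2+a\le\theta^2$, and $0<\lambda\le1$. Put*
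$$b=\Big(1+\frac{2(r^2+a)}\theta\Big)^{-1},\qquad M=\sum_{j=0}^{m-1}b^j,\qquad B=1+(1-\lambda)M,$$
*and suppose that*
$$\gamma:=(1-11\theta)a-\nu-3\varepsilon-\frac{r^2}{2B}>0.\tag{3.3}$$
*Take $b_{n,j}=b$ for $j<m$ and $b_{n,m}=\lambda$. Then every problem in $\mathcal P(\rho,\nu)$ has a unique solution, and for all admissible errors,*
$$\|x_{n+1}-x^*\|^2\le(1-2\lambda M\gamma)\|x_n-x^*\|^2.$$

*Proof.* By (3.3), $\nu'\le(1-5\theta)a$, so Lemma 3.2 applies. Let $y=x_n-x^*$ and $d_{-1}=0$. For $0\le j<m$, put
$$w_j=v_j-x_n,\qquad p_j=v_j-Sv_j-e_{j+1},\qquad d_j=w_j-p_j.$$
Then $w_j=bd_{j-1}$ and $x_{n+1}=x_n-\lambda D$, where
$$D=-d_{m-1}=\sum_{j=0}^{m-1}b^{m-1-j}p_j.$$
We apply (3.1) at $v_j$, together with
$$\begin{aligned}\langle p_j,f(v_j)-f(x_n)\rangle&\le\theta\|p_j\|^2+\theta^{-1}r^2\|w_j\|^2,\\\delta\|y+w_j\|^2&\ge(1-\theta)\delta\|y\|^2-\theta^{-1}a\|w_j\|^2,\\-2\langle p_j,w_j\rangle&=\|d_j\|^2-\|w_j\|^2-\|p_j\|^2.\end{aligned}$$
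After doubling, the terms in $\|w_j\|^2$ add up to $-b^{-1}\|w_j\|^2=-b\|d_{j-1}\|^2$. Hence
$$2\langle p_j,y+f(x_n)\rangle\ge\|d_j\|^2-b\|d_{j-1}\|^2+(1-6\theta)\|p_j\|^2+2(1-\theta)\delta\|y\|^2.$$
Multiply by $b^{m-1-j}$ and sum over $j$. The first two terms on the right telescope to $\|D\|^2$. By the Cauchy–Schwarz inequality, $\sum_j b^{m-1-j}\|p_j\|^2\ge\|D\|^2/M$. Since $\|f(x_n)\|\le r\|y\|$, we obtain
$$\begin{aligned}2\langle D,y\rangle-\lambda\|D\|^2&\ge\frac{(1-6\theta)B}M\|D\|^2-2r\|D\|\,\|y\|+2(1-\theta)\delta M\|y\|^2\\&\ge2M\Big[(1-\theta)\delta-\frac{r^2}{2(1-6\theta)B}\Big]\|y\|^2.\end{aligned}$$
As $(1-\theta)\delta\ge(1-5\theta)a-\nu'$, the bracket is at least $\gamma/(1-6\theta)\ge\gamma$. Expanding $\|y-\lambda D\|^2$ completes the proof. ∎

We now construct problems that limit the algorithm. Identify $\mathbb R^2$ with $\mathbb C$.

LEMMA 3.3. *Let $t=Re^{i\psi}\ne1$, where $R>0$ and*
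$$R-\nu\min\{1,R\}\le\cos\psi+r\sin(\psi-\phi).\tag{3.4}$$
*Then there is a linear problem in $\mathcal P(\rho,\nu)$ on $\mathbb C$, with unique solution $0$, for which $Sx=tx$.*

*Proof.* Take $Fx=-i\beta e^{i\phi}x$. This multiplier has real part $\alpha$ and modulus $\beta$, and $Z=1+ire^{i\phi}$. Put
$$\omega=\nu\min\{1,1/R\},\qquad c=\frac Z{(1-\omega)t}.$$
Since $\operatorname{Re}(Ze^{-i\psi})=\cos\psi+r\sin(\psi-\phi)$, condition (3.4) says that $\operatorname{Re}c\ge1$. Let $\zeta=\omega t$ if $S=S_1$, and $\zeta=\omega$ if $S=S_2$. Then $|\zeta|\le\nu$. The operator
$$A(x,u)=\rho^{-1}\big((c-1)x-c\zeta u\big)$$
is maximal monotone in $x$, and $J_{A(u)}z=z/c+\zeta u$. Thus Assumption 2.1 holds. In the first case $S_1=Z/c+\zeta=t$. In the second, $S_2=Z/(c(1-\zeta))=t$. The solution is unique because $t\ne1$. ∎

THEOREM 3.2. *Let $0<m\psi<\pi/2$, and let $t=Re^{i\psi}$, $R>0$, satisfy* (3.4). *On the problem of Lemma* 3.3, *the exact algorithm with arbitrary weights satisfies*
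$$|x_{n+1}|\ge\min\{\cos\chi,\;R^m\cos(m\psi-\chi)\}\,|x_n|\qquad\text{for all }\chi\in[0,m\psi].\tag{3.5}$$
*In particular, if*
$$\nu\ge(\cos m\psi)^{-1/m}-\cos\psi-r\sin(\psi-\phi),\tag{3.6}$$
*then $\mathcal P(\rho,\nu)$ contains a problem with unique solution $0$ on which $|x_{n+1}|\ge|x_n|$ for all weights.*

*Proof.* By induction on $j$, each $v_j$ is a convex combination of $x_n,tx_n,\dots,t^jx_n$. The function
$$k\mapsto k\log R+\log\cos(k\psi-\chi)$$
is concave on $[0,m]$. Hence the minimum of $\operatorname{Re}(t^ke^{-i\chi})$ over $0\le k\le m$ is attained at $k=0$ or $k=m$. This proves (3.5). Under (3.6), take $R=(\cos m\psi)^{-1/m}$ and $\chi=0$. ∎

For $\psi=\phi$, neither (3.4) nor (3.6) involves $\rho$. This choice matches Theorem 3.1 and gives our main result.

THEOREM 3.3. *Put*
$$\eta=\frac{m^{3/2}}\kappa,\qquad\nu_m=\frac{m+1}{2\kappa^2},\qquad q=1-\frac{(m+1-2\nu\kappa^2)^2}{8\kappa^2}.$$
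*There is an absolute constant $C$ such that the following hold whenever $\eta\le1/C$.*

(a) *Let $\nu\le(1-C\eta)\nu_m$ and $\varepsilon\le\kappa^{-3}$. There are $\rho>0$, weights independent of $n$, and $q'<1$ with $q'\le q+C\eta m^2/\kappa^2$, such that*
$$\|x_{n+1}-x^*\|\le q'\|x_n-x^*\|$$
*for all problems in $\mathcal P(\rho,\nu)$ and all admissible errors.*

(b) *Let $\nu\le\nu_m$. For every $\rho>0$ there is a linear problem in $\mathcal P(\rho,\nu)$ on $\mathbb R^2$, with unique solution $0$, on which the exact algorithm with arbitrary weights satisfies*
$$\|x_{n+1}\|\ge(q-C\eta m^2/\kappa^2)\|x_n\|.$$

(c) *Let $(1+C\eta)\nu_m\le\nu<1$. Then the conclusion of* (b) *holds with the inequality $\|x_{n+1}\|\ge\|x_n\|$.*

*Proof.* Put $\mu=\kappa^2(\nu_m-\nu)$, so that $q=1-\mu^2/(2\kappa^2)$. In (a) and (b) we have $0\le\mu\le(m+1)/2\le m$.

(a) In Theorem 3.1, choose
$$s=m+1-\mu,\qquad r=s/\kappa,\qquad\lambda=\mu/m,\qquad\theta=3\eta.$$
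Then $a=s/\kappa^2$ and $r^2+a\le6\eta^2/m\le\theta^2$. Hence $b\ge1-4\eta/m$, which gives $M\ge(1-4\eta)m$ and $B\ge(1-4\eta)s$. Therefore
$$\kappa^2\gamma\ge(1-33\eta)s-\kappa^2\nu-3\eta-\frac s{2(1-4\eta)}=\frac\mu2-O(m\eta).$$
Since $\mu\ge Cm\eta/2$, a large $C$ ensures $\gamma>0$, as well as $\theta<1/11$. Moreover, $\kappa^2\lambda M\gamma\ge\mu^2/2-O(m^2\eta)$. Take $q'=1-\lambda M\gamma$.

(b) The values $\psi=\phi$ and $R=(1+\nu)\cos\phi$ satisfy (3.4), because $\min\{1,R\}\ge\cos\phi$. Take $\chi=\mu\phi$ in (3.5). We have $\phi^2=\kappa^{-2}+O(\kappa^{-4})$ and $\log\cos z=-z^2/2+O(z^4)$ for $|z|\le1$. Up to $O(m^4/\kappa^4)$, the logarithms of the two numbers in the minimum are therefore
$$-\frac{\mu^2}{2\kappa^2}\qquad\text{and}\qquad m\nu-\frac{m+(m-\mu)^2}{2\kappa^2}=-\frac{\mu^2}{2\kappa^2}.$$
Now use $e^z\ge1+z$ and $m^2/\kappa^2\le\eta$.

(c) For $\psi=\phi$, the right side of (3.6) is
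$$(\cos m\phi)^{-1/m}-\cos\phi=\nu_m+O(m^3/\kappa^4)=(1+O(\eta))\nu_m.$$
Thus Theorem 3.2 applies. ∎

The same estimates give the convergence region when $\rho$ is prescribed.

COROLLARY 3.1. *Fix $m\ge1$, $s>0$, and $c\ge0$. Let $\rho=s\alpha/\beta^2$ and $\nu=c/\kappa^2$, and let $\kappa$ be sufficiently large. If*
$$c<s-\frac{s^2}{2(m+1)},\tag{3.7}$$
*then some weights make the exact algorithm converge on all of $\mathcal P(\rho,\nu)$. If the reverse strict inequality holds, no weights do.*

*Proof.* For fixed $\theta$ and $\lambda$ in Theorem 3.1, as $\kappa\to\infty$,
$$\kappa^2\gamma\to(1-11\theta)s-c-\frac{s^2}{2(1+(1-\lambda)m)}.$$
Under (3.7), this limit is positive for small $\theta$ and $\lambda$. Conversely, take $\psi=s/((m+1)\kappa)$. Then $\kappa^2$ times the right side of (3.6) tends to the right side of (3.7). ∎

In this scaling, Noor's condition (2.3) becomes $c<s-s^2/2$, which is (3.7) with $m$ replaced by $0$. Even for $\nu=0$, three steps enlarge the range of $\rho$ asymptotically from $2\alpha/\beta^2$ to $8\alpha/\beta^2$.

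It remains to consider arbitrarily many steps. The next proof shows that every choice of weights either fails on a slowly rotating component or greatly amplifies an error in a faster one.

THEOREM 3.4. *Let $0<\varepsilon\le1/3$, $\Lambda=\log(\kappa/\varepsilon)$, and $\sigma=20(\Lambda/\kappa)^{1/3}$. Suppose that $\sigma\le1$ and $r\ge\sigma$. There is a linear problem in $\mathcal P(\rho,0)$ on $\mathbb C^2$, with unique solution $0$, that has the following property. For every $m$, all weights, and every $x_0$ with nonzero first coordinate, admissible errors can be chosen so that the modulus of the first coordinate of $x_n$ never decreases.*

*Proof.* We have $\Lambda>1$ and
$$1/\kappa\le\phi\le2/\kappa=\sigma^3/(4000\Lambda).\tag{3.8}$$
Put
$$h=\sigma\phi/2,\qquad\Gamma=\sigma^2/4,\qquad t=e^{h+2i\phi},\qquad\tau=e^{\Gamma+i\sigma}.$$
We use $\cos z\ge1-z^2/2$ and $\sin z\ge5z/6$ on $[0,1]$, and $e^z\le1+1.2z$ on $[0,1/4]$. These give
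$$\cos2\phi+r\sin\phi\ge1+0.6\sigma\phi\ge|t|,\qquad\cos\sigma+r\sin(\sigma-\phi)\ge1+0.3\sigma^2\ge|\tau|.$$
Thus $t$ and $\tau$ satisfy (3.4) with $\nu=0$. The direct sum of the two corresponding problems has $S=\operatorname{diag}(t,\tau)$.

By (3.8), we have $\phi\le|t-1|\le3\phi\le|\tau-1|$ and $\Gamma/2-h\ge\sigma^2/10$. Consequently,
$$|t-1|\sum_{k\ge0}|t|^ke^{-k\Gamma/2}\le3\phi\,(1+10/\sigma^2)\le\tfrac12.\tag{3.9}$$

Consider one iteration and write $b_j=b_{n,j}$. By complex homogeneity, we may assume that the first coordinate of $x_n$ is $1$. The errors $e_1,\dots,e_{m-1}$ will have first coordinate zero. The first coordinate $\xi_j$ of $v_j$ then satisfies
$$\xi_j-1=(t-1)\sum_{k=1}^jb_jb_{j-1}\cdots b_{j-k+1}\,t^{k-1},\qquad j<m.\tag{3.10}$$
Let $W_0=1$ and $W_k=b_{m-1}\cdots b_{m-k}$ for $1\le k<m$. Put
$$P=t\xi_{m-1}-1=(t-1)\sum_{k=0}^{m-1}W_kt^k,\qquad K=\max_{0\le k<m}W_ke^{k\Gamma}.$$
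The first coordinate of $x_{n+1}$ is $1+b_m(P+e')$, where $e'$ is the first coordinate of $e_m$. It suffices to arrange that $\operatorname{Re}(P+e')\ge0$.

*Case* 1: $K\le e^{4\Lambda}$. Use no errors. Let $N=\lfloor\sigma/(32\phi)\rfloor$, so that $N\ge\sigma/(40\phi)$. For $0\le z\le N$,
$$\frac d{dz}\big(e^{hz}\cos2\phi z\big)=e^{hz}(h\cos2\phi z-2\phi\sin2\phi z)\ge0.9h-4\phi^2N\ge h/2.$$
Hence the terms of $P$ with $k<N$ have nonnegative real part, and the term with $k=0$ has real part at least $h/2$. By (3.8), $N\Gamma/2\ge12\Lambda$. By (3.9), the remaining terms have total modulus at most
$$Ke^{-N\Gamma/2}\le e^{-8\Lambda}\le\phi^2\le h/2.$$
Thus $\operatorname{Re}P\ge0$.

*Case* 2: $K>e^{4\Lambda}$. Then $K>(\varepsilon\phi)^{-4}$. Let the maximum defining $K$ be attained at $\ell$. Then $\ell\ge1$. Put $j=m-1-\ell$. For $1\le k\le j$, maximality gives
$$b_j\cdots b_{j-k+1}=W_{\ell+k}/W_\ell\le e^{-k\Gamma}.$$
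By (3.9) and (3.10), $|\xi_j|\ge1/2$. Hence $\|v_j-Sv_j\|\ge\phi/2$, and both errors $e_{j+1}=(0,\pm\varepsilon\phi/2)$ are admissible.

Set all other errors before $e_m$ equal to zero. The error $e_{j+1}$ adds $\pm W_\ell\tau^{\ell-1}\varepsilon\phi/2$ to the second coordinate of $v_{m-1}$. For one of the two signs, that coordinate has modulus at least $Ke^{-\Gamma}\varepsilon\phi/2\ge K\varepsilon\phi/3$. With this sign,
$$\varepsilon\|v_{m-1}-Sv_{m-1}\|\ge K\varepsilon^2\phi^2\ge\sqrt K.$$
On the other hand, $W_k\le\sqrt{W_k}\le\sqrt K\,e^{-k\Gamma/2}$, so (3.9) gives $|P|\le\sqrt K$. Thus $e_m=(-P,0)$ is admissible, and $P+e'=0$. ∎

COROLLARY 3.2. *Let $\varepsilon=\kappa^{-3}$. Let $\hat\nu_m(\kappa)$ be the supremum of those $\nu$ for which some $\rho$ and some weights make Algorithm* 3.1 *converge to a fixed point of $S$ for all problems in $\mathcal P(\rho,\nu)$, all starting points, and all admissible errors. There are absolute constants $c_1,c_2,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $m\ge1$,*
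$$c_1\min\{m\kappa^{-2},\;\kappa^{-4/3}\}\le\hat\nu_m(\kappa)\le c_2\min\{m\kappa^{-2},\;\kappa^{-4/3}(\log\kappa)^{1/3}\}.$$

*Proof.* Setting the first $m-m'$ weights of each iteration equal to zero gives the $m'$-step algorithm. The lower bound follows from Theorem 3.3(a) with $m'=\min\{m,\lfloor(\kappa/(2C))^{2/3}\rfloor\}$.

For the upper bound, take $\sigma$ as in Theorem 3.4, so that $\sigma\le1$ for large $\kappa$. Suppose that $\nu>\sigma/\kappa$. If $r\ge\sigma$, Theorem 3.4 excludes convergence. If $r<\sigma$, then $a<\nu$, and $t=1+\nu-a>1$ satisfies (3.4) with $\psi=0$. On the corresponding problem the exact iterates never decrease in modulus. Hence
$$\hat\nu_m(\kappa)\le\sigma/\kappa=O\big(\kappa^{-4/3}(\log\kappa)^{1/3}\big).$$
If $m>\kappa/2$, then $\sigma/\kappa\le2m\kappa^{-2}$. If $m\le\kappa/2$, then $m\phi\le1$, and (3.6) with $\psi=\phi$ gives $\hat\nu_m(\kappa)=O(m\kappa^{-2})$. ∎

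*Remark* 3.1. The lower bounds concern Algorithm 3.1 with a constant $\rho$, and the examples may depend on $\rho$. They do not restrict methods of a different form, such as those of [7, 13]. The operators $A(\cdot,u)$ in the examples are in general not subdifferentials, so for quasi variational inequalities we claim only the convergence results. Theorem 3.2 and the lower bounds of Theorem 3.3 need no errors, but the proof of Theorem 3.4 uses them. We do not know whether the exact algorithm also saturates at $\kappa^{-4/3+o(1)}$.
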